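\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem*{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\se}{\widehat{\mathrm{se}}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title[Coverage Error of a Doubly Robust Band]{Coverage Error of a Doubly Robust Uniform Confidence Band with Heavy-Tailed Scores}
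\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we study an analytic uniform confidence band for the conditional average treatment effect function. Lee, Okui and Whang state a coverage error $O(n^{-\kappa})$, with $\kappa$ unspecified, under four moments, $d\le3$ covariates of interest and $nh^{2d}\to\infty$. We show that, with the sandwich standard error, polynomial accuracy holds in every dimension, under any $q>2$ conditional moments, and for every undersmoothed power bandwidth with $nh^d\to\infty$. We give $\kappa$ explicitly. For $2<q\le4$, non-normality of the scores contributes only $(nh^d)^{-(q-2)/2}n^{o(1)}$, without Cram\'er's condition, and no nonrandom critical value improves this power. The whole exponent is exact when $d=1$ and, for the Gaussian kernel, when $d\ge3$.
\end{abstract}

\maketitle

\section{Introduction}

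In this paper, we find the rate at which an analytic uniform confidence band for heterogeneous treatment effects approaches its nominal coverage. The setting is that of Lee, Okui and Whang \cite{LOW}, called LOW below. There are potential outcomes $Y_1,Y_0$, a binary treatment $D$ and covariates $\mathbf Z$. We observe $n$ independent copies of $\mathbf W=(Y,D,\mathbf Z)$, where $Y=DY_1+(1-D)Y_0$. For a subvector $\X\in\R^d$ of $\mathbf Z$, the conditional average treatment effect function (CATEF) is
\[
g(x)=\E[Y_1-Y_0\mid\X=x].
\]
It is identified under unconfoundedness:
\begin{equation}\label{unconf}
(Y_1,Y_0)\perp D\mid\mathbf Z.
\end{equation}

LOW estimate $g$ by local linear regression of a doubly robust score on $\X$, with bandwidth $h\asymp n^{-\eta}$. Their Theorem 2 approximates the law of the maximal studentized error by a closed formula, with remainder $O(n^{-\kappa})$ for some $\kappa>0$. It assumes four conditional moments, $d\le3$ and $1/(d+4)<\eta<1/(2d)$. The moment condition matters, because the score contains inverse propensity weights.

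Let $N=nh^d$, and suppose that the score has $q\in(2,4]$ bounded conditional moments. We prove that, for every $d$ and every $1/(d+4)<\eta<1/d$, the coverage error apart from the first stage is at most
\begin{equation}\label{rate}
n^{o(1)}\big\{N^{-(q-2)/2}+Nh^4+h+h^{d\gamma}\big\}.
\end{equation}
Here $\gamma$ is an explicit constant of the kernel, equal to $1/2$ for the Gaussian kernel. A parametric first stage leaves \eqref{rate} unchanged for that kernel, and for every kernel when $d\ge2$. Under the four moments of LOW, the first term is $1/N$, the square of the Berry--Esseen rate. This holds even for discrete scores. We also prove lower bounds. The first term cannot be reduced by any nonrandom critical value, and \eqref{rate} has the exact worst-case exponent if $d=1$ or if its last term is polynomially smaller than the sum of the others.

Later bands for the CATEF and related functions, such as those of \cite{FHLZ} and \cite{IQY}, rest like LOW's on the Gaussian coupling of \cite{CCK}. Other couplings for local polynomial estimators appear in \cite{CY} and \cite{CMU}. The sharp Gaussian approximation for maxima under an envelope moment is due to Chernozhukov, Chetverikov, Kato and Koike \cite[Theorem 2]{CCKK}. For kernel sums, it gives $n^{1/q}N^{-1/2}$ up to logarithms. This tends to zero only if $\eta d<1-2/q$, which is compatible with undersmoothing only if $q>2+d/2$. For $q=4$, these are LOW's two restrictions. The first term of \eqref{rate} is of smaller order throughout that range, and it still vanishes outside it.

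Self-normalized maxima are studied by Wu, Guo and Zhou \cite{WGZ}, under moments of order in $(2,3]$. Their Theorem 2.1 has the same envelope restriction. It also keeps correlations away from one, which excludes a continuum of evaluation points. Imai \cite{Imai} adjusts bootstrap critical values for studentization under at least four envelope moments. Errors of order $1/N$ are familiar for pointwise intervals \cite{Hall,CCF}, and Koike \cite{Koike} expands the law of high-dimensional maxima under Stein kernel and exponential tail conditions. We know of no earlier result giving the first term of \eqref{rate} for a band under only $q$ moments.

Our proof counts high local maxima of the statistic and uses no Gaussian coupling. Several ingredients are borrowed. Approximating laws of our type come from Konakov and Piterbarg \cite{KP,Piterbarg}. The constant $1/\gamma$ is the critical variance of Taylor, Takemura and Adler \cite{TTA}, whose residual field we use; for sharpness of such exponents for Gaussian processes, see \cite{ABW}. Deleting large observations from a self-normalized sum and linearizing its denominator are devices from \cite{JSW}, and deletion is applied to maxima in \cite{WGZ}. That kernel weights can replace Cram\'er's condition goes back to \cite{Hall}. Kac--Rice formulas are combined with Edgeworth or saddlepoint expansions in \cite{CWTG,BCP,KM}. Our contribution is to carry out such a count for a studentized, heavy-tailed field with random design, at an error that we show to be optimal.

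Section \ref{sec:est} defines the estimator, and Section \ref{sec:band} describes the band. Section \ref{sec:theory} states the results, and Section \ref{sec:conc} lists what remains open. All proofs are in Appendix \ref{sec:proofs}.

\section{Doubly Robust Estimation of the CATEF}\label{sec:est}

Let $\pi$ and $\mu_j$ be working models for $\E[D\mid\mathbf Z]$ and $\E[Y\mid\mathbf Z,D=j]$, indexed by a parameter $\theta$ with true or pseudo-true value $\theta_0$. The score of \cite{RRZ} is
\[
\psi(\mathbf W,\theta)=\mu_1-\mu_0+\frac{D(Y-\mu_1)}{\pi}-\frac{(1-D)(Y-\mu_0)}{1-\pi}.
\]

\begin{lem}[LOW, Lemma 1]
Suppose that \eqref{unconf} holds and that, at $\theta_0$, we have $0<\pi<1$ and either $\pi$ or the pair $(\mu_0,\mu_1)$ is correct. Then $\E[\psi(\mathbf W,\theta_0)\mid\X]=g(\X)$.
\end{lem}

We maintain these hypotheses. Write $\psi_i=\psi(\mathbf W_i,\theta_0)$, $U_i=\psi_i-g(\X_i)$ and $\hat\psi_i=\psi(\mathbf W_i,\hat\theta)$, where $\hat\theta$ is a first stage estimator.

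\subsection{Local Linear Estimation and Its Standard Error}
Let $\K(y)=\prod_{j=1}^dK(y_j)$. Given $x$, put $\K_i=\K((\X_i-x)/h)$ and $r_i=(1,(\X_i-x)^\top/h)^\top$. With $\mathbf e_1$ the first unit vector, define
\[
H=\frac1N\sum_i\K_ir_ir_i^\top,\qquad w_i(x)=\frac1N\mathbf e_1^\top H^{-1}r_i\K_i,\qquad \hat g(x)=\sum_iw_i(x)\hat\psi_i.
\]
If $H$ is singular, any convention may be used. Let $\hat U_i(x)$ be the residual of $\hat\psi_i$ from this weighted least squares fit at $x$. The sandwich standard error is
\begin{equation}\label{se}
\se(x)=\Big\{\sum_iw_i(x)^2\hat U_i(x)^2\Big\}^{1/2}.
\end{equation}
A large score enters $\hat g$ and $\se$ with essentially the same weight. This is what allows heavy tails.

\subsection{The First Stage}
The first stage affects our bounds only through
\[
\mathcal R_n=\sup_{x\in\cI}\bigg\{\sqrt N\Big|\sum_iw_i(x)(\hat\psi_i-\psi_i)\Big|+\Big(\frac1N\sum_i\K_i(\hat\psi_i-\psi_i)^2\Big)^{1/2}\bigg\},
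\]
where $\cI$ is the region covered by the band. In particular, $\theta$ need not be finite dimensional.

\section{An Informal Description of the Band}\label{sec:band}

Let $\lambda=\int K'^2/\int K^2$, and let $H_k$ be the Hermite polynomials $1,\ u,\ u^2-1,\dots$. Define
\[
\Lambda(u)=2\,\mathrm{mes}(\cI)\,h^{-d}\lambda^{d/2}(2\pi)^{-(d+1)/2}H_{d-1}(u)e^{-u^2/2},
\]
where $\mathrm{mes}$ is Lebesgue measure. This function is positive and decreasing for $u\ge2\sqrt d$.

\begin{algorithm}
A two-sided band of level $1-\alpha$ is computed in three steps.
\begin{enumerate}
\item Choose $h\asymp n^{-\eta}$ with $1/(d+4)<\eta<1/d$, and compute $\hat g$ and $\se$.
\item Let $c(1-\alpha)$ be the largest solution of $\Lambda(u)=-\log(1-\alpha)$.
\item Report $\hat g(x)\pm c(1-\alpha)\,\se(x)$ for $x\in\cI$.
\end{enumerate}
\end{algorithm}

For $d=1$, the critical value is that of LOW. In general, $\Lambda(u)$ approximates the mean number of separate places where the band with critical value $u$ misses $g$. That number is nearly Poisson.

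\begin{rem}
The first term of \eqref{rate} has a simple origin. At most a fraction of order $N^{1-q/2}$ of the kernel windows contain a score of size $\sqrt N$. After studentization, such a window is hardly more likely to produce a miss than any other. In the remaining windows, the first-order effects of skewness and bias cancel between the two sides of the band.
\end{rem}

\section{Asymptotic Theory}\label{sec:theory}

Let $\cC(u)$ be the event that $|\hat g(x)-g(x)|\le u\,\se(x)$ for all $x\in\cI$. Define $\rho(t)=\int\K(y)\K(y+t)\,dy/\int\K^2$ and
\[
\frac1\gamma=\sup_{t\ne0}\frac{1-\rho(t)^2-|\nabla\rho(t)|^2/\lambda}{(1-\rho(t))^2}.
\]

\begin{assum}\label{A1}
Let $d\ge1$, $2<q\le4$ and $C_0<\infty$.
\begin{enumerate}
\item $\cI$ is a compact rectangle with nonempty interior.
\item $\X$ has a density $f\le C_0$. On $\cI$, both $f$ and $\sigma^2(x)=\E[U^2\mid\X=x]$ are at least $1/C_0$ and are Lipschitz with constant $C_0$.
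\item $\E[|U|^q\mid\X]\le C_0$.
\item $g$ extends to a $C^2$ function on $\R^d$ with second derivatives bounded by $C_0$.
\item $K$ is an even probability density of class $C^4$, and $K$ and its first four derivatives decay at least exponentially.
\item $h=Cn^{-\eta}$ with $C>0$ and $1/(d+4)<\eta<1/d$.
\end{enumerate}
\end{assum}

\begin{assum}\label{A2}
For some $\kappa_1>0$ and every $\epsilon>0$, $\PP(\mathcal R_n>n^{-\kappa_1+\epsilon})\le C_\epsilon n^{-\kappa_1+\epsilon}$.
\end{assum}

Unlike LOW, we allow $U$ to have no density, $\cI$ to be the whole support, and $K$ to be Gaussian. We do require $K\ge0$. Assumption \ref{A2} bounds a probability, because an $O_p$ statement alone gives no rate for coverage.

Under condition (5), $0<\gamma\le1$. For the Gaussian kernel, with $y=|t|^2/4$, the ratio defining $\gamma$ is $(e^{2y}-1-2y)/(e^y-1)^2$. It tends to $2$ as $y\to0$. It never exceeds $2$, since $e^{2y}-4e^y+3+2y$ vanishes at zero and has derivative $2(e^y-1)^2$. Hence $\gamma=1/2$ in every dimension.

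Put
\[
\kappa=\min\Big\{\frac{(q-2)(1-\eta d)}2,\ \ \eta(d+4)-1,\ \ \eta,\ \ \eta d\gamma\Big\}.
\]
We can now state the main result.

\begin{thm}\label{main}
Under Assumptions \ref{A1} and \ref{A2}, for every $\epsilon>0$,
\[
\sup_{u\ge2\sqrt d}\big|\PP(\cC(u))-e^{-\Lambda(u)}\big|=O\big(n^{-\min(\kappa,\kappa_1)+\epsilon}\big).
\]
The bound is uniform over distributions that satisfy the assumptions with the same constants.
\end{thm}

For a parametric first stage, Assumption \ref{A2} can be checked without higher moments of the score.

\begin{prop}\label{first}
Let Assumption \ref{A1} hold. Suppose that $|\psi(\mathbf W,\theta)-\psi(\mathbf W,\theta_0)|\le F(\mathbf W)|\theta-\theta_0|$ for $\theta$ near $\theta_0$, with $\E[F^q\mid\X]\le C_0$. Suppose also that $\PP(|\hat\theta-\theta_0|>n^{-1/2+\epsilon})=O(n^{-\kappa})$ for every $\epsilon>0$. Then Assumption \ref{A2} holds with $\kappa_1=\min(\kappa,\eta d/2)$. In particular, $\kappa_1=\kappa$ if $d\ge2$ or $\gamma\le1/2$.
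\end{prop}

\begin{rem}
Following LOW, let $a_n$ be the largest root of $\mathrm{mes}(\cI)h^{-d}\lambda^{d/2}(2\pi)^{-(d+1)/2}a^{d-1}e^{-a^2/2}=1$. At $u=a_n+t/a_n$,
\[
e^{-\Lambda(u)}=\exp\bigg(-2e^{-t-t^2/2a_n^2}\sum_{m=0}^{\lfloor(d-1)/2\rfloor}\frac{(-1)^m(d-1)!\,a_n^{-2m}}{m!\,2^m(d-2m-1)!}\Big(1+\frac t{a_n^2}\Big)^{d-2m-1}\bigg).
\]
For $d=1$ this is LOW's formula. In the October 2016 version of their Theorem 2, the sum stands outside the exponential. That expression differs from ours by
\[
e^{-2e^{-t}}(1+2e^{-t})(d-1)\{t-(d-2)/2\}a_n^{-2}+o(a_n^{-2}).
\]
Since $a_n^2\asymp\log n$, the sum must be moved inside to obtain polynomial accuracy for $d=2,3$.
\end{rem}

\begin{rem}
Suppose that another standard error equals $\se(x)(1+O(n^{-c}))$ uniformly in $x$, outside an event of probability $O(n^{-c})$. Applying Theorem \ref{main} at $u(1\pm Cn^{-c})$ gives the same conclusion for it, with exponent $\min(\kappa,\kappa_1,c)$.
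\end{rem}

\subsection{Accuracy of critical values}
Let $\mathcal P$ be the class of distributions satisfying Assumption \ref{A1}, with $C_0$ sufficiently large. The following lower bounds hold even though $\theta_0$ is known.

\begin{thm}\label{lower}
Let $\hat\psi_i=\psi_i$ and $0<\alpha<1$.
\begin{enumerate}
\item There is $c>0$ such that, for all large $n$,
\[
\inf_{u\ge0}\ \sup_{P\in\mathcal P}\big|P(\cC(u))-(1-\alpha)\big|\ge c\,N^{-(q-2)/2}(\log n)^{q/2}.
\]
\item If $d=1$ or $\kappa<\eta d\gamma$, then
\[
\sup_{P\in\mathcal P}\big|P\big(\cC(c(1-\alpha))\big)-(1-\alpha)\big|=n^{-\kappa+o(1)}.
\]
\end{enumerate}
\end{thm}

The condition in part (2) holds for all $q$ and $\eta$ when $d\gamma>1$, and so for the Gaussian kernel when $d\ge3$.

As an example, take the Gaussian kernel with $d=1$ and $q=4$. Then $\kappa=\min\{1-\eta,\,5\eta-1,\,\eta/2\}$. At LOW's choice $\eta=2/7$, the worst-case error is $n^{-1/7+o(1)}$. The smallest error is $n^{-1/3+o(1)}$. It occurs at $\eta=2/3$, outside their range, and comes with a wider band.

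\section{Conclusion}\label{sec:conc}

The analytic band is polynomially accurate as soon as the score has more than two moments, and its exponent is explicit. Three questions are not settled here. We have not proved that the exponent is exact when $d\ge2$ and $\kappa=\eta d\gamma$. We have not identified the factors $n^{o(1)}$. Finally, our lower bounds concern nonrandom critical values, so they do not limit the accuracy of the bootstrap.

\appendix
\section{Proofs}\label{sec:proofs}

Fix a small $\epsilon>0$, and take $n$ large. Positive constants $c,C$ may depend on $\epsilon$. We write $a\lesssim b$ or $a=\tO(b)$ if $|a|\le n^{o(1)}b$ uniformly. A quantity is \emph{negligible} if it is $O(n^{-A})$ for every $A$, and an event is \emph{overwhelming} if its complement has negligible probability. Put
\[
\begin{gathered}
\Delta=N^{1-q/2},\quad \delta=n^{4\epsilon}\Delta,\quad B=n^{-\epsilon}\sqrt N,\quad \tau=n^{2\epsilon}/N,\\
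b_n=\sqrt Nh^2,\quad \ell=\log^2n,\quad p=e^{-u^2/2}.
\end{gathered}
\]
Each of $NB^{-q}$, $\sqrt NB^{1-q}$, $B^{2-q}$ and $\tau$ is at most $\delta$. Both $\PP(\cC(u))$ and $e^{-\Lambda(u)}$ increase with $u$, and $\kappa<1$. It therefore suffices to treat $1/n\le\Lambda(u)\le\log n$. Then $u^2\asymp\log n$, $n^{-3}\le p\lesssim h^d$ and $e^{Cu}\lesssim1$.

Rescale by $s=x/h$, $y_i=\X_i/h$ and $\cS=\cI/h$. Let $\cS_k$ be the set of points of $\cS$ at distance at least $k\ell$ from its boundary. We multiply $\K$ by a smooth radial cutoff equal to one for $|y|\le\ell/6$ and to zero for $|y|\ge\ell/3$. The effect of this change is bounded after Lemma \ref{peaks}.

Call $i$ \emph{exceptional} if $|U_i|>B$. Replace each exceptional $U_i$ by a fresh draw from the law of $U$ given $\X=\X_i$ and $|U|\le B$. Center all resulting variables conditionally on $\X_i$, and call them $\zeta_i$. Given the design, the $\zeta_i$ are independent of each other and of the exceptional set. They have bounded $q$th moments, $|\zeta_i|\le2B$, and variances $\sigma_i^2=\sigma^2(\X_i)+O(\delta)$. For nonexceptional $i$, $U_i=\zeta_i+O(B^{1-q})$. With $\xi_i=|\zeta_i|/\sqrt N$, we have, conditionally on the design,
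\begin{equation}\label{mom}
\xi_i\le2n^{-\epsilon},\qquad \E\xi_i^4\le C\Delta/N,\qquad \E\xi_i^3\le C\sqrt\Delta/N.
\end{equation}
Define $\sigma_*^2(s)=\sum_iw_i(hs)^2\sigma_i^2$ and
\[
a_i(s)=\frac{w_i(hs)}{\sigma_*(s)},\qquad S(s)=\sum_ia_i(s)\zeta_i,\qquad Q(s)=\sum_ia_i(s)^2(\zeta_i^2-\sigma_i^2).
\]
Write $JF=(F,\nabla F,\nabla^2F)$. Let $\mathbb G$ be the centered stationary Gaussian field with covariance $\rho$, and $\Sigma_0=\Var J\mathbb G(0)$. Put $\delta_0=\delta+h$, or $\delta_0=\delta$ if $f$ and $\sigma^2$ are constant on $\cI$.

We begin with the design.

\begin{lem}\label{design}
There is an overwhelming event $\cD$, determined by the design, on which the following hold, with variances conditional on the design.
\begin{enumerate}
\item On $\cS$, the matrices $H$ and $M=\sum_ia_i^2r_ir_i^\top$ have eigenvalues in $[c,C]$, and $\sigma_*^2\asymp1/N$. The derivatives of $a_i$ of orders $0,\dots,4$ are at most $CN^{-1/2}\bar k_i$, where $\bar k_i(s)=e^{-|y_i-s|/C}1\{|y_i-s|\le\ell/3\}$ and $\sum_i\bar k_i\le CN$.
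\item Uniformly on $\cS_1^2$, $\Cov(S(s),S(s'))-\rho(s-s')\to0$, together with derivatives of order at most two in each argument. Moreover, on $\cS_1$,
\[
\Var JS(s)=\Sigma_0+\Sigma_1(s)+\tO(\delta_0),
\]
where $\Sigma_1=\tO(N^{-1/2})$ and $\E[\Sigma_1(s)1_{\cD}]$ is negligible.
\item For $s\in\cS_1$, unit $t\in\R^{d+1}$ and $N^{-1/2}\le z\le c$, at least $czN$ indices satisfy $z/4\le\sqrt N|t^\top(a_i,\nabla a_i)(s)|\le z$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $k(y)=\K(y)(1,y^\top)^\top$ and $\Omega(s,s')=N^{-1}\sum_i\sigma_i^2k(y_i-s)k(y_i-s')^\top$. Then
\[
a_i(s)=N^{-1/2}\mathbf c(s)^\top k(y_i-s),\qquad \Cov(S(s),S(s'))=\mathbf c(s)^\top\Omega(s,s')\mathbf c(s'),
\]
where $\mathbf c$ is the positive multiple of $H^{-1}\mathbf e_1$ with $\mathbf c^\top\Omega(s,s)\mathbf c=1$.

Bernstein's inequality on a grid of polynomial size shows that two properties are overwhelming. First, each unit cube within distance $\ell$ of $\cS$ contains at most $CN$ points $y_i$. Second, the following averages are within $N^{-1/2}\log n$ of their means: $H$, $\Omega$, their derivatives of order at most two in each argument, and $N^{-1}\sum_i\K_i^2\times(\text{a monomial in }y_i-s\text{ of degree at most }4)$.

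Since $\K$ is positive on an open subset of each orthant, the means of $H$ and $\Omega(s,s)$ are uniformly positive definite on $\cS$. The same argument applies to $M$, because a product of nonzero affine functions is a nonzero polynomial. Differentiation now gives (1).

The covariances in (2) are smooth functions of the averages just listed. On $\cS_1$, freezing $f$ and $\sigma^2$ at $hs$ changes the means of these averages by $\tO(\delta_0)$ when $|s-s'|\le\ell$; at larger distances the covariance is zero. At the frozen values, $\mathbf c$ is a constant multiple of $\mathbf e_1$ and the covariance is $\rho$, up to a negligible error. Taylor's formula gives (2). Here $\Sigma_1$ is the term linear in the centered averages, which has mean zero and is bounded by a power of $n$.

For (3), write $\sqrt Nt^\top(a_i,\nabla a_i)=F(y_i)$. The function $F$ is a combination, with bounded coefficients, of the entries of $k(\cdot-s)$ and $\nabla k(\cdot-s)$. It has a bounded Lipschitz constant and vanishes outside $\cS$. By (2), $N^{-1}\sum_iF(y_i)^2\ge c$, while $N^{-1}\sum_i|F(y_i)|\le C$. So $|F|\ge c$ on a ball of constant radius. Along each line through this ball parallel to the first axis, $|F|$ falls to zero. Hence $\{z/2\le|F|\le3z/4\}$ has volume at least $cz$.

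The same is true after rounding $s$, $z$ and the coefficients to a grid of mesh $n^{-2}$. There are polynomially many rounded sets. By Chernoff's bound, each one of volume at least $cz$ contains at least $c'zN$ design points, except with probability $e^{-c\sqrt N}$. This proves (3).
\end{proof}

Until we say otherwise, probabilities are conditional on a design in $\cD$. Let $b_\pm$ be any nonrandom functions with $\|b_\pm\|_{C^2}\le C/u$ and $\|b_\pm\|_{C^3}\le C$. Define
\[
T_\pm=\pm S-\tfrac u2Q+b_\pm,\qquad T=\max(T_+,T_-).
\]
Let $\cE$ be the event that, on $\cS$,
\begin{gather}
\|S\|_{C^3}\le\log n,\qquad \|Q\|_{C^3}\le n^{-\epsilon}\log n,\notag\\
\Big|\frac1N\sum_i\K_ir_i\zeta_i\Big|+\Big|\sum_ia_i^2r_i\zeta_i\Big|\le\frac{\log n}{\sqrt N},\notag\\
Q(s)^2\le(\log n)^5\Big(\Delta+\max_{|y_i-s|\le\ell}\xi_i^4\Big).\label{Qb}
\end{gather}
This event is overwhelming. The first two lines follow from Bernstein's inequality on a grid. For \eqref{Qb}, take $z=2^k\sqrt\Delta\le1$ with $k\ge0$, and replace $\zeta_i^2$ in $Q$ by $\zeta_i^21\{\xi_i^2\le z\}$. By \eqref{mom}, the new sum has mean $O(\Delta/z)=O(z)$, variance $O(z^2)$ and summands $O(z)$. So it is at most $z\log^2n$ for all $s$ and $z$, overwhelmingly. Choose the least $z$ that dominates the local $\xi_i^2$.

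The next lemma gives concentration bounds at the scale $\tau$, which is much finer than $N^{-1/2}$.

\begin{lem}\label{ball}
Let $s\in\cS_1$ and $\mathbf T=(T_\pm(s),\nabla T_\pm(s))$, for either sign.
\begin{enumerate}
\item For $|t|\le Nn^{-\epsilon}$, $|\E e^{\mathrm it^\top\mathbf T}|\le\exp\{-c\min(|t|^2,\sqrt N)\}$. This persists if boundedly many summands are omitted, and if the law of each $\zeta_i$ is reweighted by a density at least $1/2$.
\item Let $\Gamma=\sum_ic_i\zeta_i$, with $\max_i|c_i|\le CN^{-1/2}$ and $\Var\Gamma\le\varsigma+o(1)$ for a constant $\varsigma$. Then
\[
\PP(\Gamma\ge\varsigma u-C)\lesssim p^\varsigma,\qquad \sup_z\PP(\Gamma\ge\varsigma u-C,\ |\mathbf T-z|\le\tau)\lesssim\tau^{d+1}p^\varsigma.
\]
\item If $A\subset\cS_1$ is a cube with side in $[1,C\ell]$ and $\tau\le x\le1$, then, for every $i$,
\[
\PP\big(|\max_AT-u|\le x,\ \cE\ \big|\ \zeta_i\big)\lesssim xp.
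\]
\end{enumerate}
\end{lem}

\begin{proof}
(1) Up to a constant, the $i$th summand of $t^\top\mathbf T$ is $\alpha_i\zeta_i+\alpha_i'\zeta_i^2$, where $|\alpha_i|=|t^\top(a_i,\nabla a_i)|$ and $|\alpha_i'|\le Cu|t|/N$. Put $x=c_1\min(|t|/\sqrt N,1)$ with $c_1$ small. Then $\alpha_i'=o(x)$. By Lemma \ref{design}(3), at least $c\min(N,N^{3/2}/|t|)$ indices have $x/4\le|\alpha_i|\le x$.

For these indices, $\sigma_i^2\ge c$. By the Paley--Zygmund and Markov inequalities, an independent copy $\zeta_i'$ satisfies $\PP(|\zeta_i-\zeta_i'|\ge c,\ |\zeta_i|+|\zeta_i'|\le C)\ge c$. This also holds after reweighting. So the characteristic function $\varphi_i$ of the summand obeys
\[
1-|\varphi_i|^2=\E\big[1-\cos\{(\zeta_i-\zeta_i')(\alpha_i+\alpha_i'(\zeta_i+\zeta_i'))\}\big]\ge cx^2.
\]
Multiplying these bounds proves (1).

(2) Since $u\max_i|c_i\zeta_i|=o(1)$, we have $\E e^{u\Gamma}\le e^{(\varsigma+o(1))u^2/2}$. This gives the first bound. The law tilted by $e^{u\Gamma}$ is a product law to which (1) applies. Esseen's inequality \cite{Esseen} states that every random vector $\mathbf T$ in $\R^{d+1}$ satisfies
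\[
\sup_z\PP(|\mathbf T-z|\le\tau)\le C_d\,\tau^{d+1}\int_{|t|\le1/\tau}|\E e^{\mathrm it^\top\mathbf T}|\,dt.
\]
Under the tilted law the integral is bounded. Undoing the tilt gives the second bound. Both bounds hold conditionally on one $\zeta_i$, whose contribution to $\Gamma$ is $o(1)$.

(3) The maximum is attained by $T_+$ or $T_-$ at a relatively interior point of a face of $A$, of dimension $k\in\{0,\dots,d\}$. On $\cE$, at all points of that face within $\tau/\log n$ of it, we have $\pm S\ge u-3$, $|T_\pm-u|\le Cx$, tangential derivatives $O(\tau)$ and normal derivatives $O(\log n)$. These values of $\mathbf T$ are covered by $\tO(x\tau^{-1-(d-k)})$ balls of radius $\tau$. By (2), a given point has these properties with probability $\tO(x\tau^kp)$. Markov's inequality for the $k$-volume of the set of such points proves (3).
\end{proof}

On $\cE$, the supremum of $|S|$ over a unit cube is within one of its maximum over $n^{o(1)}$ fixed points. Hence, for each unit cube $A$,
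\begin{equation}\label{tail}
\PP\Big(\sup_{A\cap\cS}|S|\ge u-3\Big)\lesssim p.
\end{equation}
Two such events are independent if the cubes contain points at distance $\ell$ or more.

We next expand a smoothed Kac--Rice intensity. Let $\phi^0$ be a smooth density supported in $[-1/(d+1),1/(d+1)]$. Let $\phi$ be its $(d+1)$-fold product and $\phi_\tau=\tau^{-d-1}\phi(\cdot/\tau)$. Put
\[
\begin{gathered}
\iota_\pm(s,w)=\E\big[\phi_\tau(T_\pm(s)-w,\nabla T_\pm(s))\det(-\nabla^2T_\pm(s))\big],\\
I(s,v)=\sum_\pm\int_v^{2\log n}\iota_\pm(s,w)\,dw.
\end{gathered}
\]
The Gaussian counterpart, for a drift with $Jb=j=(j_0,j_1,j_2)$, is
\[
G(v;j)=\frac{e^{-|j_1|^2/2\lambda}}{(2\pi)^{(d+1)/2}\lambda^{d/2}}\int_{v-j_0}^\infty e^{-w^2/2}\,\E\big[\det(-\nabla^2\mathbb G(0)-j_2)\mid\mathbb G(0)=w\big]\,dw.
\]
The conditional expectation is a polynomial in $(w,j_2)$ with leading term $\lambda^dw^d$ in $w$. At $j_2=0$, it equals $\lambda^dH_d(w)$ \cite[Section 11.7]{AT}. Thus $G(v):=G(v;0)$ satisfies $\Lambda(v)=2|\cS|G(v)$, where $|\cdot|$ also denotes volume. Differentiating $\log G$ twice gives, for $|v-u|\le2$ and $|j|\le C/u$,
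\begin{equation}\label{Gj}
G(v;j)=G(v)\exp\{uj_0+l_v(j)+O(|j|^2)\},
\end{equation}
where $l_v$ is linear with bounded norm.

\begin{lem}\label{edge}
Let $s\in\cS_1$, $|v-u|\le2$ and $j_\pm=Jb_\pm(s)$. Then
\[
I(s,v)=G(v;j_+)+G(v;j_-)+G(v)\Big\{\vartheta(s,v)+\tO\big(\delta_0+\sqrt{\delta_0}\,(|j_+|+|j_-|)\big)\Big\},
\]
where $\vartheta$ is linear in $\Sigma_1(s)$, with coefficients that are $\tO(1)$ and do not depend on the design. Also $\iota_\pm(s,w)\lesssim p$ for $u-2\le w\le2\log n$.
\end{lem}

\begin{proof}
Let $\mathcal M_\pm(\mathbf z)=\E\exp\{\mathbf z^\top J(T_\pm-b_\pm)(s)\}$. Write $\mathbf z=(\mathrm it,z)$, where $z$ is paired with the Hessian. With $j=j_\pm$, Fourier inversion gives
\begin{equation}\label{four}
\iota_\pm(s,w)=\frac1{(2\pi)^{d+1}}\int\hat\phi(\tau t)\,e^{\mathrm it^\top(j_0-w,\,j_1)}\det(-\partial_z-j_2)\mathcal M_\pm(\mathrm it,z)\Big|_{z=0}dt.
\end{equation}
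The range $|t|>Nn^{-\epsilon}$ is negligible, because there $|\tau t|>n^\epsilon$. The random determinant is a sum of $O(n^d)$ bounded terms, each involving at most $d$ of the $\zeta_i$. So the range $\log n<|t|\le Nn^{-\epsilon}$ is negligible by Lemma \ref{ball}(1).

Now let $|t|\le\log n$, and let $z$ be complex with $|z|\le1$. The $i$th summand of $J(T_\pm-b_\pm)$ is $\pm A_i+A_i'$, where
\[
A_i=\zeta_iJa_i=O(\bar k_i\xi_i),\qquad A_i'=-\tfrac u2(\zeta_i^2-\sigma_i^2)J(a_i^2)=O\big(u\bar k_i(\xi_i^2+N^{-1})\big).
\]
These are $O(n^{-\epsilon})$. Hence the cumulant expansion of $\log\mathcal M_\pm$ to a large fixed order has remainder $O(n^{-10})$.

Give weight $k+2l$ to a joint cumulant with $k$ entries from $A_i$ and $l$ entries from $A_i'$, and sum over $i$. The terms of weight two form $\Var JS(s)$. By \eqref{mom}, those of weight three are $\tO(\sqrt\Delta)$, and they change sign with $\pm$. Those of higher weight are $\tO(\Delta)$. Use Lemma \ref{design}(2), and expand the exponential and $\hat\phi(\tau t)$ to a large fixed order. This gives
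\[
\hat\phi(\tau t)\mathcal M_\pm(\mathbf z)=e^{\mathbf z^\top\Sigma_0\mathbf z/2}\big\{1\pm P_1(\mathbf z)+\tfrac12\mathbf z^\top\Sigma_1\mathbf z+P_\pm(\mathbf z)\big\}+O(n^{-9}).
\]
The polynomials have bounded degree. The coefficients of $P_1$ are $\tO(\sqrt\Delta)$, and those of $P_\pm$ are $\tO(\delta_0)$. By Cauchy's formula, the expansion may be differentiated at $z=0$.

Insert it in \eqref{four} and extend the Gaussian integrals to all $t$, at negligible cost. A polynomial $P$ in the braces produces $e^{-(w-j_0)^2/2-|j_1|^2/2\lambda}$ times a polynomial in $(w,j)$ whose coefficients are fixed linear functions of those of $P$. This proves the bound on $\iota_\pm$. Let $G_P(v;j)$ be the integral of this expression over $w>v$, and let $|P|$ be the largest absolute coefficient of $P$. Then $G_1=G$, and
\[
G_P(v;0)\lesssim|P|\,G(v),\qquad G_P(v;j)-G_P(v;0)\lesssim|P|\,|j|\,G(v).
\]
The terms $\pm G_{P_1}(v;0)$ cancel in the sum over signs. The term in $\Sigma_1$ at $j=0$ defines $\vartheta$.
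\end{proof}

To relate $I$ to a count, define for $t\ne0$
\[
R_{s,t}(F)=\frac{F(s+t)-\rho(t)F(s)+\lambda^{-1}\nabla\rho(t)^\top\nabla F(s)}{1-\rho(t)}.
\]
We have $\rho\ge0$ and $1-\rho(t)\ge c\min(1,|t|^2)$. The numerator and its gradient in $t$ vanish at $t=0$. By Taylor's formula, $R_{s,t}(F)$ is therefore an integral of $JF$ over the segment $[s,s+t]$ against a measure of bounded variation. For $|t|\le\ell$, it is Lipschitz in $(s,|t|,t/|t|)$ with constant $C\ell\|F\|_{C^3}$. The variable $R_{0,t}(\mathbb G)$ is uncorrelated with $\mathbb G(0)$ and $\nabla\mathbb G(0)$, and its variance is the ratio defining $\gamma$. In particular $\gamma>0$, and letting $|t|\to\infty$ shows that $\gamma\le1$.

For $s\in\cS_2$, let $\bar R(s)=\sup_{0<|t|\le\ell}|R_{s,t}(S)|$. A \emph{peak} is a critical point $s$ of $T_+$ or $T_-$ with height $T_\pm(s)\ge u-2$ and with $\bar R(s)\le u-4$. Let $\Pi(A,v)$ be the number of peaks in $A$ of height greater than $v$.

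\begin{lem}\label{peaks}
Let $A\subset\cS_3$ be a rectangle with sides at least one, and let $|v-u|\le1$.
\begin{enumerate}
\item The probability that $A$ contains a critical point of height at least $u-2$ that is not a peak is $\tO(|A|p^{1+\gamma})$. On $\cE$, distinct peaks are more than $\ell$ apart.
\item $\E[\Pi(A,v)1_{\cE}]=\int_AI(s,v)\,ds+\tO\big(|A|p(\tau+p^\gamma)\big)$.
\item If $\Pi$ counts the peaks whose location and height lie in a given Borel subset of $\cS_3\times\R$, then $\PP(\Pi=0)=\exp(-\E[\Pi1_{\cE}])+\tO(h^d)$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Work on $\cE$. If $|S(s)|\ge u-3$ and $\bar R(s)>u-5$, then
\begin{equation}\label{bad}
\pm S(s)\pm\gamma R_{s,t}(S)\ge(1+\gamma)u-C
\end{equation}
for some signs and some $t$ in a fixed set of $n^{o(1)}$ points. By Lemma \ref{design}(2), the left side has variance at most $1+\gamma+o(1)$. Lemma \ref{ball}(2) and a grid in $s$ give the first claim.

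Next, $\|T_\pm\mp S\|_{C^2}=o(1)$. So wherever $T_\pm(s)\ge u-2$ and $\bar R(s)\le u-4$, we have $|R_{s,t}(T_\pm)|\le T_\pm(s)-1$. Letting $t\to0$ gives
\begin{equation}\label{hess}
\nabla^2T_\pm(s)\le-\lambda I_d.
\end{equation}
At a peak the gradient vanishes. Hence, for $|t|\le\ell$,
\[
T_\pm(s+t)\le T_\pm(s)-(1-\rho(t)),\qquad T_\mp(s+t)=-T_\pm(s+t)+o(1)\le T_\pm(s)-\tfrac12.
\]
Thus a peak is strictly higher than any other peak within distance $\ell$. This proves the second claim.

(2) Let $\mathcal N(A,v)$ be the random integral whose expectation is $\int_AI(s,v)\,ds$. Work on $\cE$. On the ball of radius $4\tau/\lambda$ about a peak, the Hessian is at most $-\lambda I_d/2$, by \eqref{hess}. There, the map $(s,w)\mapsto(T_\pm(s)-w,\nabla T_\pm(s))$ is injective, has absolute Jacobian $\det(-\nabla^2T_\pm)$, and covers the support of $\phi_\tau$. So the integrand on this ball is a probability density in $(s,w)$, supported within $C\tau$ of the location and height of the peak.

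Conversely, suppose that the integrand is nonzero at $(s,w)$, with $w\ge u-3/2$ and $\bar R(s)\le u-5$. Then $|\nabla T_\pm(s)|\le\tau$, and \eqref{hess} produces a critical point within $4\tau/\lambda$ of $s$. That point is a peak. Let $A^-$ and $A^+$ be $A$ shrunk and enlarged by $C\tau$. We conclude that
\[
\mathcal N(A^-,v+C\tau)-\mathcal N'\le\Pi(A,v)\le\mathcal N(A^+,v-C\tau)+\mathcal N',
\]
where $\mathcal N'$ integrates the absolute integrand of $\mathcal N(A^+,v-C\tau)$ over $\{\bar R(s)>u-5\}$. By \eqref{bad} and the second bound in Lemma \ref{ball}(2), $\E[\mathcal N'1_{\cE}]\lesssim|A|p^{1+\gamma}$. Since $|\mathcal N|\le n^C$, the complement of $\cE$ contributes negligibly to $\E\mathcal N$. Since $\iota_\pm\lesssim p$, the shifts by $C\tau$ cost $\tO(|A|p\tau)$.

(3) We use \cite[Theorem 1]{AGG}. If indicators $I_j$ are each independent of all those outside a neighborhood $\mathcal B_j\ni j$, then
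\[
\Big|\PP\Big(\sum_jI_j=0\Big)-e^{-\sum_j\E I_j}\Big|\le\sum_j\sum_{k\in\mathcal B_j}\E I_j\,\E I_k+\sum_j\sum_{k\in\mathcal B_j\setminus\{j\}}\E I_jI_k.
\]
Partition space into unit cubes, and let $I_j$ indicate that the $j$th cube contains a counted peak. Take neighborhoods of radius $5\ell$. On $\cE$, $\sum_jI_j=\Pi$. By (1) and \eqref{tail}, each term on the right is $\tO(p^2)$. There are $\tO(h^{-d})$ terms.
\end{proof}

We return to the band. Let
\[
m(s)=\frac{|\hat g(hs)-g(hs)|-u\,\se(hs)}{\sigma_*(s)},
\]
computed with the scores $\psi_i$ and the cut-off kernel. Note that $w_i^2\le CN^{-2}\K_i$, and that taking residuals is a contraction in the $\K_i$-weighted norm. Hence changing the scores by $e_i$ changes $\se/\sigma_*$ by at most
\begin{equation}\label{pert}
C\Big(N^{-1}\sum_i\K_ie_i^2\Big)^{1/2}.
\end{equation}
This holds for either kernel. So the first stage changes $m$ by at most $Cu\mathcal R_n$. The fit reproduces affine functions, and $g$ differs from its tangent plane at most quadratically. So the cutoff changes $m$ by at most $e^{-c\ell}(1+\max_i|U_i|)$, which is overwhelmingly negligible.

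To treat the bias, let $\tilde g$ be $g$ smoothed by an even mollifier at scale $hb_n$. Then $|g-\tilde g|\le Ch^2b_n^2$, $|\nabla^2\tilde g|\le C$ and $|\nabla^3\tilde g|\le C/(hb_n)$. Put
\[
b(s)=\sum_ia_i(s)\{\tilde g(\X_i)-\tilde g(hs)\}.
\]
The normalized bias of $\hat g$ is $b+O(b_n^3)$. Subtracting a tangent plane from $\tilde g$ leaves $b$ unchanged. Doing so at the point of differentiation shows that $\|b\|_{C^2}\le Cb_n$ and $\|b\|_{C^3}\le C$.

\begin{lem}\label{margin}
Let $\cE$ hold, let $s\in\cS$, and fix $k_0$. Suppose that $U_i=\zeta_i+O(B^{1-q})$ whenever $|y_i-s|\le\ell$, with at most $k_0$ exceptions, whose values are arbitrary.
\begin{enumerate}
\item If $|S(s)|\le u-1$, then $m(s)\le-1/2$.
\item If there are no exceptions, then, with $b_\pm=\pm b$,
\[
m=T-u+u\big(1+Q/2-\sqrt{1+Q}\big)+\tO(\delta+h^2+b_n^3)\quad\text{at }s.
\]
The terms $h^2+b_n^3$ are absent if $g=0$.
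\end{enumerate}
\end{lem}

\begin{proof}
Dropping the terms $O(B^{1-q})$ changes $m$ by $\tO(\delta)$. By \eqref{pert}, removing $g$ from the scores changes $\hat V=\se/\sigma_*$ by $O(h^2)$. Make both changes. Let $V^2=\sum_ia_i^2U_i^2$, and let $V_o^2$ be the part of this sum due to the exceptions. With $\mathbf v=\sum_ia_i^2r_iU_i$ and $\mathbf l=H^{-1}N^{-1}\sum_i\K_ir_iU_i$,
\[
\hat V^2=V^2-2\mathbf l^\top\mathbf v+\mathbf l^\top M\mathbf l\ge V^2-\mathbf v^\top M^{-1}\mathbf v.
\]
On $\cE$, $V^2=1+V_o^2+\tO(n^{-\epsilon})$ and $|\mathbf v|\le CN^{-1/2}(\log n+V_o)$. Hence $u\hat V\ge(u-o(1))\sqrt{1+V_o^2}$. By the Cauchy--Schwarz inequality,
\[
\Big|b+\sum_ia_iU_i\Big|\le|S|+o(1)+\sqrt{k_0}\,V_o\le\sqrt{(|S|+o(1))^2+k_0}\ \sqrt{1+V_o^2}.
\]
This proves (1). If the exceptional values are $O(\sqrt N)$, then $\mathbf l$ and $\mathbf v$ are $\tO(N^{-1/2})$, so that
\begin{equation}\label{res}
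\hat V^2=V^2+\tO(1/N).
\end{equation}
Without exceptions, $V^2=1+Q$, and (2) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $\varrho=n^{-\min(\kappa,\kappa_1)+5\epsilon}$ and $b_\pm=\pm b$. Outside an event of unconditional probability $O(\varrho)$,
\[
\{\max_{\cS}m\le-\varrho\}\subset\cC(u)\subset\{\max_{\cS}m\le\varrho\}.
\]

\emph{Step 1: large scores and the boundary.} A ball of radius $2\ell$ about a point of $\cS$ contains, overwhelmingly, $\tO(N)$ design points, and so $\tO(\delta)$ exceptional points on average. For a large fixed $k_0$, with probability $1-O(1/n)$, no ball of radius $\ell$ about such a point contains more than $k_0$ of them.

Let $\mathcal B$ consist of $\cS\setminus\cS_4$ and all points of $\cS$ within $\ell$ of an exceptional $y_i$. This set is independent of $S$, and it meets $\tO(h^{-d}(h+\delta))$ unit cubes on average. By \eqref{tail}, $|S|\le u-1$ on $\mathcal B$, except with probability $\tO(h+\delta)$. In that case $m\le-1/2$ and $T\le u-1/2$ on $\mathcal B$, by Lemma \ref{margin}(1).

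\emph{Step 2: the denominator.} We have $0\le1+Q/2-\sqrt{1+Q}\le Q^2$. Put $x_i=n^\epsilon\xi_i^4$, which is $o(1)$. Lemma \ref{margin}(2) and \eqref{Qb} give, off $\mathcal B$,
\[
-\varrho\le m(s)-T(s)+u\le\varrho+\max_{|y_i-s|\le\ell}x_i.
\]
So $\max m\le\varrho$ implies $\max T\le u+2\varrho$.

Suppose instead that $\max T\le u-3\varrho$ while $\max m>-\varrho$. Then some $i$ has $x_i>\varrho$ and $|\max_{A_i}T-u|\le3x_i$, where $A_i\subset\cS_1$ is the cube of half-side $\ell$ about $y_i$. By Lemma \ref{ball}(3) and \eqref{mom}, this has probability
\[
\tO\Big(p\sum_i\E x_i\Big)=\tO(n^\epsilon\Delta).
\]
It remains to approximate $\PP(\max_{\cS}T\le v)$ for $|v-u|\le3\varrho$.

\emph{Step 3: counting.} By \eqref{tail} and Lemma \ref{peaks}(1), the events $\{\max_{\cS}T\le v\}$ and $\{\Pi(\cS_3,v)=0\}$ differ with probability $\tO(h+h^{d\gamma})$. By \eqref{Gj},
\begin{equation}\label{cosh}
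G(v;Jb)+G(v;-Jb)=2G(v)\cosh\{ub+O(b_n)\}\,\{1+O(b_n^2)\}.
\end{equation}
Lemmas \ref{edge} and \ref{peaks}(2) therefore give
\[
\E[\Pi(\cS_3,v)1_{\cE}]=\Lambda(u)+\bar\vartheta+\tO(\varrho),\qquad \bar\vartheta=G(v)\int_{\cS_3}\vartheta(s,v)\,ds.
\]
Apply Lemma \ref{peaks}(3), and average over the design. On $\cD$, $\bar\vartheta=\tO(N^{-1/2})$, and $\E[\bar\vartheta1_{\cD}]$ is negligible. Hence
\begin{equation}\label{avg}
\E[e^{-\bar\vartheta}1_{\cD}]=1+\tO(1/N).
\end{equation}
We obtain $\PP(\cC(u))=e^{-\Lambda(u)}+\tO(\varrho)$. Since $\epsilon$ is arbitrarily small, the theorem follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{first}]
Put $F_i=F(\mathbf W_i)$ and $\nu=1-\eta d$. On $\cD$, for $\hat\theta$ near $\theta_0$,
\[
\mathcal R_n\le C|\hat\theta-\theta_0|\,N^{-1/2}\sup_{s\in\cS}\sum_ie^{-|y_i-s|/C}F_i.
\]
With probability $1-O(n^{-\kappa_1})$, $\max_iF_i\le n^{(1+\kappa_1)/q}$. Bernstein's inequality for the $F_i$ truncated at this level bounds the supremum by $\tO(N+n^{(1+\kappa_1)/q})$. Thus, with probability $1-O(n^{-\kappa_1})$,
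\[
\mathcal R_n\lesssim n^\epsilon\big(h^{d/2}+n^{(1+\kappa_1)/q-(1+\nu)/2}\big).
\]
The last exponent is at most $-\kappa_1$ if and only if $(q+1)\kappa_1\le(q-2)(1-\nu)/2+(q-1)\nu$. This holds because $\kappa_1\le(1-\nu)/2$ and $3\kappa_1\le3(q-2)\nu/2\le(q-1)\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Every law of $(\X,\psi)$ arises in the treatment model. Take $D$ an independent fair coin, $Y_1=-Y_0=\psi/2$, $\pi=1/2$ and $\mu_0=\mu_1=0$.

Let $\X$ be uniform on a rectangle $\cI'$ containing $\cI$ in its interior. Let $\zeta$ be uniform on $[-\sqrt3,\sqrt3]$ and independent of $\X$. We apply the lemmas with these $\zeta_i$ and with $\cI'$ in place of $\cI$. They then hold on a large neighborhood of $\cS=\cI/h$, with $\delta_0=\delta$. By \eqref{Qb}, $Q^2\lesssim\Delta$ on $\cE$. Unless stated otherwise, $g=0$ and $U=\zeta$.

\medskip
\emph{Part (1).} We may assume that the coverage under this law is within $\min(\alpha,1-\alpha)/2$ of $1-\alpha$. Theorem \ref{main} then gives $\Lambda(u)\asymp1$, so $G(u)\asymp h^d$. Under $P_t$, let
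\[
U=\zeta+\chi\sqrt N/u,
\]
where $\chi$ is independent, equals $\pm1$ with probability $t/2$ each, and is zero otherwise. For $0\le t\le t_0=(u/\sqrt N)^q$, we have $P_t\in\mathcal P$. An index is now exceptional if $\chi_i\ne0$.

Put $\Psi(t)=P_t(\max_{\cS}m\le0)$. Adding a constant $z$ to every $\zeta_i$ shifts $\hat g$ by $z$ and leaves $\se$ unchanged. It changes the law of the sample by at most $n|z|$ in total variation. Applying this to each side of the band shows that $\max m$ lies in a negligible neighborhood of zero with negligible probability. So $\Psi(t)-P_t(\cC(u))$ is negligible. We shall prove that
\begin{equation}\label{russo}
\Psi'(t)=n\big\{P_t(\max m\le0\mid\chi_1\ne0)-P_t(\max m\le0\mid\chi_1=0)\big\}\ge cnG(u).
\end{equation}
The equality is the product rule for a product measure. Given \eqref{russo}, the coverages under $P_{t_0}$ and $P_0$ differ by at least $cNt_0$, which proves part (1).

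Condition on the design and on $\chi_2,\dots,\chi_n$, and compare $\chi_1=0$ with either nonzero value. We may assume $\cD$ and the bound $k_0$ of Step 1, which fail with probability $O(n^{-2})$ for large $k_0$. The value of $\chi_1$ affects $m$ only within $\ell/3$ of $y_1$. By Lemma \ref{margin}(1) and \eqref{tail}, it changes the conditional probability by $\tO(p)$.

Let $W_k$ be the cube of half-side $k\ell$ about $y_1$. Call the configuration \emph{good} if $W_5\subset\cS$ and $W_5$ contains no other exceptional point. Configurations that are not good but have $y_1$ within $\ell$ of $\cS$ have probability $O(n^{-c})$. They contribute $o(G(u))$.

Take a good configuration, and put $\omega=\chi_1\sqrt Na_1$. By \eqref{res}, on $W_3$ and on $\cE$,
\[
m=|S+\omega/u|-\sqrt{u^2+\omega^2}+O(n^{-c})=T-u+O(n^{-c}),
\]
where now $b_\pm=\pm\omega/u+u-\sqrt{u^2+\omega^2}$. Let $F^0$ and $F^1$ be the event $\{\max_{W_3}m>0\}$ for $\chi_1=0$ and for $\chi_1\ne0$. By Lemma \ref{ball}(3), we may replace each by $\{\max_{W_3}T>u\}$ at cost $o(G(u))$.

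That event is the union of two events. The first is that $W_1$ contains a critical point of height above $u$. The second, $F_*$, is that $W_3\setminus W_1$ contains one or that $T>u$ somewhere on $\partial W_3$. The event $F_*$ does not depend on $\chi_1$. By Lemma \ref{peaks}(1) and \eqref{tail}, the overlap of the two events, and multiple peaks, contribute $\tO(p^{1+\gamma})$. Hence, for each value of $\chi_1$,
\[
\PP(F^j)=\PP(F_*)+\E[\Pi(W_1,u)1_{\cE}]+o(G(u)).
\]
We have $Jb_\pm=O(\bar k_1/u)$ and $\int\bar k_1\le C$. So Lemmas \ref{edge} and \ref{peaks}(2), with \eqref{Gj}, give
\[
\PP(F^0)-\PP(F^1)=2G(u)\Big\{\int\big(1-e^{-\omega^2/2}\cosh\omega\big)\,ds+o(1)\Big\}\ge cG(u).
\]
For the last inequality, $\cosh x<e^{x^2/2}$ when $x\ne0$, and $|\omega(s)|$ equals a positive constant times $\K(y_1-s)$, up to $o(1)$.

Let $E_k$ be the event that $m\le0$ on $\cS\setminus W_k$. The conditional gain in coverage is $\E[1_{E_3}(1_{F^0}-1_{F^1})]$. On $\cE$, replacing $E_3$ by $E_4$ matters only if $|S|>u-1$ somewhere in $W_1$ and also somewhere in $W_4\setminus W_3$. This costs $\tO(p^2)$. Since $E_4$ is independent of $(F^0,F^1)$, the gain is at least $cG(u)\PP(E_4)-o(G(u))$.

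Finally, the integral of $\PP(E_4)$ over good configurations is at least $P_t(\max m\le0,\ \X_1\in\cI)-o(1)$. By exchangeability and the law of large numbers, this equals $\Psi(t)\PP(\X\in\cI)-o(1)$. It is bounded below by Theorem \ref{main}. This proves \eqref{russo}.

\medskip
\emph{Part (2).} Take $u=c(1-\alpha)$. The upper bound is Theorem \ref{main}. By part (1), we may assume that $\kappa<(q-2)(1-\eta d)/2$. We take $\epsilon$ so small that $n^{2\epsilon}\delta$ is polynomially smaller than $n^{-\kappa}$. Below, $\bar\vartheta$ denotes a sum of integrals of $G\vartheta$, to which \eqref{avg} applies. Three cases remain.

\emph{Case A: $\kappa=\eta(d+4)-1<\eta\min(1,d\gamma)$.} Take $g(x)=|x|^2$. Since $\mathbf c(s)$ tends to a positive multiple of $\mathbf e_1$, we have $b\ge cb_n$ on $\cS$. By Lemma \ref{margin}(2), coverage overwhelmingly implies $\Pi(\cS,v)=0$ for $v=u+n^\epsilon(\delta+h^2+b_n^3)$. By \eqref{cosh} and Lemmas \ref{edge} and \ref{peaks}(2), the mean count is at least $\Lambda(u)+\bar\vartheta+cb_n^2$, all other errors being $o(b_n^2)$ for small $\epsilon$. By Lemma \ref{peaks}(3), the coverage is at most $1-\alpha-cb_n^2$.

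\emph{Case B: $\kappa=\eta<\eta d\gamma$.} Let $A$ be $\cS$ enlarged by $1/\ell$ on each side. On $\cE$, a peak in $A$ of height above $u+1$ forces $T>u+1/2$ somewhere in $\cS$. So coverage overwhelmingly excludes both peaks in $\cS$ above $u+n^\epsilon\delta$ and peaks in $A\setminus\cS$ above $u+1$. Apply Lemma \ref{peaks}(2) to $\cS$ and to $A$. The mean number of these peaks is
\[
\Lambda(u)+\bar\vartheta+2|A\setminus\cS|\,G(u+1)+\tO(n^\epsilon\delta+h^{d\gamma}).
\]
The third term is $hn^{-o(1)}$. Hence the coverage is at most $1-\alpha-hn^{-o(1)}$.

\emph{Case C: $d=1$ and $\kappa=\eta\gamma$.} First, $\gamma<1$. Otherwise $\rho'^2\ge2\lambda\rho(1-\rho)$, so $(\sqrt\rho\,)'\le-\sqrt{\lambda(1-\rho)/2}$ on the positive axis until $\rho$ vanishes. Then $\rho$ has a first zero $t_1>0$, and $\rho\ge0$ forces $\rho''(t_1)\ge\lambda$. But $|\rho''(t_1)|=|\int K'(y)K'(y+t_1)\,dy|/\int K^2<\lambda$ by the Cauchy--Schwarz inequality.

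Let $v=u-2n^\epsilon\delta$. Let $\mathrm{Up}(w)$ count the upcrossings of $w$ by $T_+$ and $T_-$ in $\cS$. Let $\Phi_\tau$ be the distribution function of $\phi^0_\tau=\tau^{-1}\phi^0(\cdot/\tau)$. On $\cE$, integration by parts gives
\[
\mathcal N(\cS,v)=\sum_\pm\int_{\cS}\phi_\tau^0(T_\pm-v)\,T_\pm'\,\Phi_\tau(T_\pm')\,ds+\text{endpoint terms}.
\]
The endpoint terms have mean $\tO(h)$ by \eqref{tail}. Also $y\Phi_\tau(y)\ge y^+-\tau1\{|y|\le\tau\}$. The area formula, Lemma \ref{ball}(2) and Lemma \ref{edge} now give
\[
\int\phi^0_\tau(w-v)\,\E[\mathrm{Up}(w)1_{\cE}]\,dw\le\Lambda(u)+\bar\vartheta+\tO(n^\epsilon\delta+h).
\]
Choose a level $w$ within $\tau$ of $v$ at which $\E[\mathrm{Up}(w)1_{\cE}]$ obeys this bound. By the theorems of Sard and Fubini, we may take it to be almost surely a regular value of $T_\pm$.

Call an upcrossing at $s$ \emph{initial} if $T<w$ on $[s-\ell,s)$. Let $\Pi'$ count the initial upcrossings in $\cS$. On $\cE$ they are more than $\ell$ apart, so the proof of Lemma \ref{peaks}(3) applies to $\Pi'$. If $\Pi'=0$, then $\max_{\cS}T\le w$ unless $T\ge w$ within $\ell$ of the left endpoint. Hence the conditional coverage is at least $\exp(-\E[\Pi'1_{\cE}])-\tO(h)$.

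It remains to find enough upcrossings that are not initial. Choose $t>0$ with $\gamma_t=1/\Var R_{0,t}(\mathbb G)<\gamma+\epsilon/2$. Let
\[
\Gamma=\mathbb G(0)+\gamma'R_{0,t}(\mathbb G)-\epsilon'\mathbb G'(0),\qquad F(x)=\Cov(\Gamma,\mathbb G(x)).
\]
If $\gamma'$ is slightly larger than $\gamma_t$ and $\epsilon'>0$ is small, then $F(0)=1$, $F'(0)<0$ and $F(t)>1$. Multiply $\Gamma$ by a factor slightly above one. We obtain $t'\in(0,t)$ with
\[
F(0)>1,\qquad F(t')<1,\qquad F(t)>1,\qquad \Var\Gamma<1+\gamma+\epsilon.
\]

Let $\Gamma_s$ be the same functional of $S(s+\cdot)$, and tilt by $e^{u\Gamma_s}$. By Lemma \ref{design}(2), $S(s+x)$ then has mean $u(F(x)+o(1))$, $\Gamma_s$ has mean $u(\Var\Gamma+o(1))$, and both have bounded variance. Apply Chebyshev's inequality and undo the tilt. This gives
\[
\PP\big(S(s)>u+1,\ S(s+t')<u-1,\ S(s+t)>u+1\big)\ge p^{\Var\Gamma+o(1)}\ge p^{1+\gamma+\epsilon}.
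\]
On $\cE$, this event produces a noninitial upcrossing in $(s,s+t)$. There are $c/h$ disjoint such intervals in $\cS$, and $p\asymp h$. Hence
\[
\E[\Pi'1_{\cE}]\le\Lambda(u)+\bar\vartheta-ch^{\gamma+\epsilon}
\]
for small $\epsilon$. By \eqref{avg}, the coverage is at least $1-\alpha+ch^{\gamma+\epsilon}$. Since $\epsilon$ is arbitrarily small, the proof is complete.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AT} Adler, R. J. and J. E. Taylor (2007). \emph{Random Fields and Geometry}. Springer.
\bibitem{AGG} Arratia, R., L. Goldstein and L. Gordon (1989). Two moments suffice for Poisson approximations: the Chen--Stein method. \emph{Ann. Probab.} 17.
\bibitem{ABW} Aza\"is, J.-M., J.-M. Bardet and M. Wschebor (2002). On the tails of the distribution of the maximum of a smooth stationary Gaussian process. \emph{ESAIM Probab. Stat.} 6.
\bibitem{BCP} Bally, V., L. Caramellino and G. Poly (2019). Non universality for the variance of the number of real roots of random trigonometric polynomials. \emph{Probab. Theory Related Fields} 174.
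\bibitem{CCF} Calonico, S., M. D. Cattaneo and M. H. Farrell (2018). On the effect of bias estimation on coverage accuracy in nonparametric inference. \emph{J. Amer. Statist. Assoc.} 113.
\bibitem{CMU} Cattaneo, M. D., R. P. Masini and W. G. Underwood (2026). Higher-order Yurinskii coupling. arXiv:2611.41795.
\bibitem{CY} Cattaneo, M. D. and R. Yu (2024). Strong approximations for empirical processes indexed by Lipschitz functions. arXiv:2406.04191.
\bibitem{CWTG} Chamandy, N., K. J. Worsley, J. Taylor and F. Gosselin (2008). Tilted Euler characteristic densities for central limit random fields, with application to ``bubbles''. \emph{Ann. Statist.} 36.
\bibitem{CCK} Chernozhukov, V., D. Chetverikov and K. Kato (2014). Gaussian approximation of suprema of empirical processes. \emph{Ann. Statist.} 42.
\bibitem{CCKK} Chernozhukov, V., D. Chetverikov, K. Kato and Y. Koike (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.
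\bibitem{Esseen} Esseen, C.-G. (1968). On the concentration function of a sum of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete} 9.
\bibitem{FHLZ} Fan, Q., Y.-C. Hsu, R. P. Lieli and Y. Zhang (2022). Estimation of conditional average treatment effects with high-dimensional data. \emph{J. Bus. Econom. Statist.} 40.
\bibitem{Hall} Hall, P. (1991). Edgeworth expansions for nonparametric density estimators, with applications. \emph{Statistics} 22.
\bibitem{Imai} Imai, S. (2026). Satterthwaite-type approximation for suprema of studentized empirical processes. arXiv:2612.45061.
\bibitem{IQY} Imai, S., L. Qin and T. Yanagi (2025). Doubly robust uniform confidence bands for group-time conditional average treatment effects in difference-in-differences. arXiv:2305.02185.
\bibitem{JSW} Jing, B.-Y., Q.-M. Shao and Q. Wang (2003). Self-normalized Cram\'er-type large deviations for independent random variables. \emph{Ann. Probab.} 31.
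\bibitem{Koike} Koike, Y. (2024). High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006.
\bibitem{KP} Konakov, V. D. and V. I. Piterbarg (1984). On the convergence rate of maximal deviation distribution for kernel regression estimates. \emph{J. Multivariate Anal.} 15.
\bibitem{KM} Kuriki, S. and T. Matsubara (2020). Asymptotic expansion of the expected Minkowski functional for isotropic central limit random fields. arXiv:2011.04953.
\bibitem{LOW} Lee, S., R. Okui and Y.-J. Whang (2017). Doubly robust uniform confidence band for the conditional average treatment effect function. \emph{J. Appl. Econometrics} 32. Cited in the version of October 2016, arXiv:1601.02801.
\bibitem{Piterbarg} Piterbarg, V. I. (1996). \emph{Asymptotic Methods in the Theory of Gaussian Processes and Fields}. American Mathematical Society.
\bibitem{RRZ} Robins, J. M., A. Rotnitzky and L. P. Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89.
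\bibitem{TTA} Taylor, J., A. Takemura and R. J. Adler (2005). Validity of the expected Euler characteristic heuristic. \emph{Ann. Probab.} 33.
\bibitem{WGZ} Wu, W., X. Guo and W.-X. Zhou (2026). Cram\'er-type Gaussian and bootstrap approximations for maxima of self-normalized sums. arXiv:2612.20356.
\end{thebibliography}

\end{document}
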